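# Spatial Modal Autoregression without Instruments

Claude

*Autonomous unpublished manuscript*

This paper gives an identification result for the spatial modal autoregressive model, an instrument-free estimator of its lag parameter, a matching minimax lower bound, and an extension to covariates, followed by the technical proofs. Suppose only that each disturbance is unimodal about zero given the others. We show that, on any undirected network of bounded degree without isolated sites, the lag parameter of the pure autoregression can be estimated from one realization at the minimax rate $n^{-1/5}$. No independence, mixing, moment, smoothness, or curvature condition is needed.

## 1 Spatial Modal Autoregressive Model

### 1-1 Question and Earlier Work

Wang and Yao (Section S6-4) introduce the model
$$\mathbf Y=\lambda_0W\mathbf Y+\mathbf X\boldsymbol\beta_0+\mathbf U, \tag{1.1}$$
where $W$ is a known $n\times n$ weight matrix and the disturbances are i.i.d. with mode zero. A disturbance returns to its own site through the neighbors, so the spatial lag $\bar{\mathbf Y}=W\mathbf Y$ is endogenous. They therefore propose an instrumental variable procedure, whose theory they defer. The customary instruments $W\mathbf X,W^2\mathbf X,\dots$ are uninformative when $\boldsymbol\beta_0=0$. We ask what the position of the mode reveals about $\lambda_0$ by itself, once both the instruments and the i.i.d. assumption are removed.

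One might expect it to reveal nothing. A flat-topped density has an interval of modes, and rates for mode estimation accordingly assume a quantitative peak (Chernoff, 1964; Has'minskii, 1979; Arias-Castro et al., 2022). We find that the feedback which makes the lag endogenous also supplies such a peak.

The instrument-free estimators that we know rely on other information. Lee (2004) and Robinson (2010) use i.i.d. disturbances with finite moments. Lin and Lee (2010) and Kelejian and Prucha (2010) allow heteroskedasticity, as does Geniaux (2026), and Kuersteiner and Prucha (2020) work with conditional means. Their quadratic moment conditions generally fail when skewness varies over space, because zero modes then leave spatially patterned means. The quantile methods of Su and Yang (2011) and Wang et al. (2026) use instruments. Kemp et al. (2020) impose mode restrictions on simultaneous equations, but observe a fixed system repeatedly.

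### 1-2 Conditions and Comments

Let $\Lambda\subset[-1,1]$ be a known compact interval containing $[\lambda_0-\eta,\lambda_0+\eta]$ for some $\eta>0$. Write $G(s)=W(I-sW)^{-1}$.

**C1.** $\mathbf U$ has a density $f$ with $f(t_1u_1,\dots,t_nu_n)\ge f(\mathbf u)$ for all $\mathbf u$ and all $t_1,\dots,t_n\in(0,1]$.

**C2.** For $s\in\Lambda$, the matrix $G(s)$ exists and its absolute row and column sums are at most $M$, where $M\ge1$.

**C3.** For $s\in\Lambda$ and all $i,j$, we have $G_{ij}(s)G_{ji}(s)\ge0$ and
$$\kappa_i(s):=\sum_{j\ne i}G_{ij}(s)G_{ji}(s)\ge\kappa>0 .$$

Throughout, $c$ and $C$ denote positive constants that depend only on $(M,\kappa,\eta)$ and may change from line to line.

Condition C1 says that the conditional density of each $U_i$, given the other disturbances, is unimodal about zero. It is known as orthounimodality (Dharmadhikari and Joag-Dev, 1988). It covers independent disturbances with arbitrary site-specific densities unimodal about zero, and every mixture of such laws. Scales, tails, and skewness may thus be driven by any latent random field. Compared with Wang and Yao's model, it adds unimodality and drops independence and identical distribution.

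Conditions C2 and C3 concern only the known weights. They hold for the row-standardized adjacency matrix of any undirected graph with degrees between $1$ and $\bar d$, provided $\Lambda\subset[-\rho,\rho]$ with $\rho<1$. Indeed, $W^k$ has row sums one and column sums at most $\bar d$, which gives $M=\bar d/(1-\rho)$. Since $W$ is diagonally similar to a symmetric matrix, $G_{ij}G_{ji}\ge0$, and $\kappa_i(s)$ is the variance of $x/(1-sx)$ under the spectral measure at site $i$. That measure has variance $(W^2)_{ii}\ge1/\bar d$, and the function has derivative at least $1/4$ on $[-1,1]$. Hence we may take $\kappa=1/(16\bar d)$.

Some feedback condition is necessary for uniform consistency. If $W$ is strictly lower triangular, as in a time series, take independent $U_i\sim\mathcal N(0,K^{2i})$. Dividing $Y_i$ by $K^i$ turns $W_{ij}$ into $W_{ij}K^{j-i}$. The laws for different values of $\lambda_0$ therefore merge as $K\to\infty$.

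## 2 Jacobian-Weighted Slopes

In this section $\boldsymbol\beta_0=0$. Covariates return in Section 4.

### 2-1 Identification

We work with the slopes $S_i=Y_i/\bar Y_i$, which are spatial versions of the ratios whose median Hurwicz (1950) proposed for a time series. Fix any $s_*\in\Lambda$ and define
$$J_i(s)=\exp\Big\{-\int_{s_*}^sG_{ii}(r)\,dr\Big\}.$$
When $s_*=0$, the product $\prod_iJ_i(s)$ equals $\det(I-sW)$, the Jacobian in the likelihood of Ord (1975). Thus $J_i$ is the share of that Jacobian belonging to site $i$. Since $G'=G^2$,
$$J_i''=\{G_{ii}^2-(G^2)_{ii}\}J_i=-\kappa_iJ_i . \tag{2.1}$$

From now on let $G=G(\lambda_0)$ and $\gamma_i=G_{ii}$. The tangent to $J_i$ at $\lambda_0$ is
$$L_i(s)=J_i(\lambda_0)\{1-\gamma_i(s-\lambda_0)\}.$$
We have $e^{-2M}\le J_i\le e^{2M}$ and $\kappa\le\kappa_i\le M^2$. By (2.1), for $s\in\Lambda$,
$$c\le J_i(s)\le L_i(s)\le C,\qquad c(s-\lambda_0)^2\le L_i(s)^2-J_i(s)^2\le C(s-\lambda_0)^2. \tag{2.2}$$

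**Theorem 1 (Feedback Creates a Peak).** *Under C1–C3, $S_i$ has a density $f_i$. There is a density $g_i$, unimodal about zero, such that on $\Lambda$*
$$J_i(s)^2f_i(s)=J_i(\lambda_0)^2\,g_i\Big(\frac{s-\lambda_0}{1-\gamma_i(s-\lambda_0)}\Big)\Big\{\frac{J_i(s)}{L_i(s)}\Big\}^2. \tag{2.3}$$
*In particular, the law of a single slope identifies $\lambda_0$.*

*Proof.* Write $\bar Y_i=\gamma_iU_i+R_i$ with $R_i=\sum_{j\ne i}G_{ij}U_j$. By C3, $R_i\ne0$ almost surely. Given the other disturbances, $U_i/R_i$ is unimodal about zero, and hence so is its unconditional density $g_i$. The identity
$$\frac{U_i}{R_i}=\frac{S_i-\lambda_0}{1-\gamma_i(S_i-\lambda_0)}$$
gives (2.3) by a change of variables.

The function $J_i'L_i-J_iL_i'$ vanishes at $\lambda_0$ and has derivative $J_i''L_i<0$. Hence $J_i^2f_i$ increases to the left of $\lambda_0$ and decreases to its right, strictly wherever it is positive. It is positive on an interval adjacent to $\lambda_0$. No second point can have these properties. □

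The factor $g_i$ may be flat, discontinuous, or unbounded at its mode. By (2.2), the last factor in (2.3) has a quadratic peak at $\lambda_0$ whatever the disturbances are.

The weight cannot be omitted. For two mutually neighboring sites with i.i.d. normal disturbances, $f_i$ is a Cauchy density with mode $2\lambda_0/(1+\lambda_0^2)$. Multiplication by $J_i(s)^2=1-s^2$ moves that mode to $\lambda_0$.

### 2-2 Estimation

Divide $\Lambda$ into $m$ bins of equal length $h$. For a vector of slopes $\mathbf s$, give the bin $I$ the height
$$H(I;\mathbf s)=\sum_{i:\,s_i\in I}J_i(s_i)^2 .$$
Let $\mathcal M(\mathbf s)$ be the midpoint of the tallest bin, taking the leftmost one in a tie. Our estimator is
$$\hat\lambda=\mathcal M(S_1,\dots,S_n),\qquad m=\lceil n^{1/5}\rceil .$$
Site $i$ enters the bin centered at $\lambda$ when $|Y_i-\lambda\bar Y_i|<h|\bar Y_i|/2$. Thus $H$ is a modal regression objective with a uniform kernel, a bandwidth proportional to the spatial lag, and a Jacobian weight.

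**Theorem 2 (Uniform Rate).** *Under C1–C3, for every $n$ and every $x>0$,*
$$\mathrm P\big(|\hat\lambda-\lambda_0|>xn^{-1/5}\big)\le Ce^{-cx^4}.$$

Neither the bandwidth nor the constants depend on the law of $\mathbf U$. Theorem 2 therefore also yields confidence intervals of length $O(n^{-1/5})$ that are valid in finite samples over all of C1. We have not tried to optimize the constants.

## 3 Minimax Lower Bounds

When the disturbances are known to be i.i.d. with enough moments, the methods in Subsection 1-1 converge faster. The next theorem shows that no method does so under C1.

**Theorem 3 (Optimality).** *Assume C2, and take $\boldsymbol\beta_0=0$. Let $P_0$ be the law of $\mathbf Y$ with parameter $\lambda_0$ and i.i.d. standard normal disturbances. For a small enough constant $c$ and all large $n$, the following hold.*

*(i) Let $\delta=cn^{-1/5}$. Some model with parameter $\lambda_0+\delta$ and disturbances satisfying C1 is within total variation distance $1/3$ of $P_0$.*

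*(ii) Let $W$ be the adjacency matrix of $n/2$ disjoint pairs, and let $\delta=c(n\log n)^{-1/5}$. The same is true of a mixture of models with parameter $\lambda_0+\delta$, each having independent disturbances satisfying C1.*

*In either case, every estimator errs by at least $\delta/2$ with probability at least $1/3$ in one of these models.*

Theorems 2 and 3(i) establish the minimax rate $n^{-1/5}$ for every sequence of weight matrices satisfying C2 and C3. Part (ii) shows that, for paired sites, assuming independence gains at most a logarithmic factor.

## 4 Extended Model with Covariates

Now let $\mathbf X$ be any deterministic $n\times p$ matrix with rows $\mathbf x_i^T$. Under C1, $\boldsymbol\beta_0$ is not identified: if the $U_i$ are independent and uniform on $[-1,1]$, every small shift of $\mathbf U$ still satisfies C1. The lag parameter nevertheless remains estimable.

For $\mathbf b\in\mathbb R^p$, define
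$$s_i(\lambda,\boldsymbol\beta,\mathbf b)=\lambda+\frac{Y_i-\lambda\bar Y_i-\mathbf x_i^T\boldsymbol\beta}{\bar Y_i-\mathbf x_i^T\mathbf b},\qquad
\Delta(\lambda,\boldsymbol\beta)=\sup_{\mathbf b}\big|\mathcal M(\mathbf s(\lambda,\boldsymbol\beta,\mathbf b))-\lambda\big|,$$
where a slope with zero denominator is $\infty$. Use $m=\lceil\{n/(p\log n)\}^{1/5}\rceil$ bins, and let $(\tilde\lambda,\tilde{\boldsymbol\beta})$ minimize $\Delta$ over $\Lambda\times\mathbb R^p$ to within $h$. This reduction to one-dimensional problems follows the projection estimators of Maronna and Yohai (1993).

**Theorem 4 (Unidentified Regression Coefficients).** *Assume C1–C3, and let $n\ge3$, $p\ge1$, and $\nu>0$. There is a constant $C_\nu$, depending only on $(M,\kappa,\eta,\nu)$, such that for all $\mathbf X$ and $\boldsymbol\beta_0$,*
$$\mathrm P\Big\{|\tilde\lambda-\lambda_0|>C_\nu\Big(\frac{p\log n}{n}\Big)^{1/5}\Big\}\le\frac1n+\mathrm P\big(|U_i|\notin[n^{-\nu},n^{\nu}]\text{ for some }i\big).$$

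The last probability is $O(1/n)$ for large $\nu$ whenever $\mathbb E|U_i|^{\alpha}$ and $\mathbb E|U_i|^{-\alpha}$ are uniformly bounded for some $\alpha>0$, however small. For fixed $p$, the rate is within a factor $(\log n)^{1/5}$ of the lower bound. We do not settle whether this factor can be removed, and we give no efficient algorithm for $\tilde\lambda$ when $p$ is large.

## 5 Technical Proofs

Condition C1 gives no law of large numbers, since it permits arbitrarily long-range dependence. The first lemma provides a one-sided substitute by shrinking the disturbances towards zero. Configuration-dependent changes of variables are familiar in statistical mechanics (Richthammer, 2007). For independent observations, local tests of monotonicity related to Lemma 2 appear in Dümbgen and Walther (2008).

Absolute values of vectors and matrices are taken entrywise, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_F$ is the Frobenius norm.

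**Lemma 1.** *Assume C1. Let $\xi:\mathbb R^n\to\mathbb R^n$ be $B$-Lipschitz, with $0\le\xi_i(\mathbf u)/u_i\le B$ whenever $u_i\ne0$. For $0<\theta\le1/(2B)$,*
$$\mathbb E\exp\{-\theta\operatorname{tr}\nabla\xi(\mathbf U)-\theta^2\|\nabla\xi(\mathbf U)\|_F^2\}\le1. \tag{5.1}$$
*In particular, for $0<\zeta\le B$,*
$$\mathrm P\{\operatorname{tr}\nabla\xi(\mathbf U)\le-\zeta n\}\le e^{-\zeta^2n/(4B^2)}. \tag{5.2}$$

*Proof.* The map $\Psi(\mathbf u)=\mathbf u-\theta\xi(\mathbf u)$ is Lipschitz and injective. It multiplies each nonzero coordinate by a number in $[1/2,1]$. By C1 and the area formula,
$$\mathbb E|\det\nabla\Psi(\mathbf U)|\le\int f(\Psi(\mathbf u))\,|\det\nabla\Psi(\mathbf u)|\,d\mathbf u\le1 .$$
A matrix $A$ of operator norm at most $1/2$ satisfies $|\operatorname{tr}A^k|\le2^{2-k}\|A\|_F^2$ for $k\ge2$. Hence
$$\log\det(I-A)=-\sum_{k\ge1}\frac{\operatorname{tr}A^k}{k}\ge-\operatorname{tr}A-\|A\|_F^2 .$$
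Taking $A=\theta\nabla\xi$ proves (5.1). For (5.2), use $\|\nabla\xi\|_F^2\le nB^2$, take $\theta=\zeta/(2B^2)$, and apply Markov's inequality. □

In Lemmas 2–4 we assume C1–C3 and fix a deterministic offset $\mathbf a\in\mathbb R^n$. No constant depends on $\mathbf a$. Extending the notation of Section 2, put
$$Z_i=(G\mathbf U)_i-a_i,\qquad R_i=Z_i-\gamma_iU_i,\qquad t_i=U_i/Z_i,\qquad S_i=\lambda_0+t_i .$$
By C3, the pair $(U_i,Z_i)$ has a density.

We shall use the following construction twice. Let $\chi$ be Lipschitz, piecewise smooth, and compactly supported, with $t\chi(t)\ge0$. The function $z\chi(u/z)$, set to zero at $z=0$, is continuous. With $t=u/z$, its partial derivatives are $\chi'(t)$ and $\chi(t)-t\chi'(t)$, which are bounded. It is therefore Lipschitz on $\mathbb R^2$. Its ratio to $u$ is $\chi(t)/t$, which is nonnegative and bounded.

By (2.2), we may fix $h_0>0$ so small that $c\le L_i\le C$ on the $h_0$-neighborhood $\Lambda^+$ of $\Lambda$. We shall decrease $h_0$ when needed. For an interval $I\subset\Lambda^+$ of length $|I|$, define
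$$A(I)=\sum_{i:\,S_i\in I}L_i(S_i)^2 .$$

**Lemma 2.** *Let $I,I'\subset\Lambda^+$ be disjoint intervals on the same side of $\lambda_0$, with $I$ the nearer. Suppose that $\varrho=|I'|/|I|\in[1,2]$. For $0<\theta\le c$,*
$$\mathbb E\exp\Big[\theta\{A(I')-\varrho A(I)\}-C\theta^2\{A(I)+A(I')+n|I'|^2\}\Big]\le1 .$$

*Proof.* Let $\psi(s)=\int_{\lambda_0}^s(\varrho\mathbf 1_I-\mathbf 1_{I'})$. This function is supported in $\Lambda^+$, is bounded in absolute value by $|I'|$, and satisfies $(s-\lambda_0)\psi(s)\ge0$. Set
$$\chi_i(t)=J_i(\lambda_0)^2(1-\gamma_it)\,\psi(\lambda_0+t),\qquad \xi_i=Z_i\chi_i(t_i).$$
The operator norm of $G$ is at most $M$, so $\xi$ satisfies the assumptions of Lemma 1 with $B\le C$. Almost everywhere,
$$\partial_j\xi_i=\chi_i'(t_i)\mathbf 1\{i=j\}+\{\chi_i(t_i)-t_i\chi_i'(t_i)\}G_{ij}.$$
The diagonal entries simplify to
$$\partial_i\xi_i=(1-\gamma_it_i)\chi_i'(t_i)+\gamma_i\chi_i(t_i)=L_i(S_i)^2\psi'(S_i).$$
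Thus $\operatorname{tr}\nabla\xi=\varrho A(I)-A(I')$. Row $i$ of $\nabla\xi$ has norm at most $C\{|\psi'(S_i)|+|I'|\}$. Since $L_i\ge c$, this gives
$$\|\nabla\xi\|_F^2\le C\{A(I)+A(I')+n|I'|^2\}.$$
Now apply (5.1). □

**Lemma 3.** *With probability at least $1-2e^{-cn}$, at least $cn$ sites satisfy $|S_i-\lambda_0|\le\eta/2$.*

*Proof.* Put $K=12M/\kappa$ and $\mathcal G=\{i:|U_i|\le K|R_i|\}$. We first show that $\mathcal G$ is large. Write $[x]_r=\max\{-r,\min(x,r)\}$ and define
$$\xi_j=MU_j-\sum_{i\ne j}G_{ji}\,[KR_i]_{|U_j|}.$$
Then $0\le\xi_j/U_j\le2M$, and $\xi$ is $(2M+KM^2)$-Lipschitz. Since $\partial_jR_i=G_{ij}$ for $i\ne j$, almost everywhere
$$\partial_j\xi_j\le2M-K\sum_{i\ne j}G_{ij}G_{ji}\mathbf 1\{K|R_i|<|U_j|\}.$$
By (5.2) with $\zeta=M$, with probability at least $1-e^{-cn}$,
$$\sum_j\sum_{i\ne j}G_{ij}G_{ji}\mathbf 1\{K|R_i|<|U_j|\}\le\frac{3Mn}{K}=\frac{\kappa n}4 .$$
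If $i,j\notin\mathcal G$ and $|U_i|\le|U_j|$, the indicator equals one. By C3, the double sum is therefore at least $(\kappa n-2M^2\#\mathcal G)/2$. It follows that $\#\mathcal G\ge\kappa n/(4M^2)$.

Next put $\tau_i=U_i/R_i$ and $\epsilon=\min\{\eta/4,1/(2M)\}$, so that $\epsilon\le K$. Let $N=\#\{i:|\tau_i|\le\epsilon\}$. Take $\chi$ odd and continuous, with slope $1$ on $[0,\epsilon]$, slope $-\epsilon/K$ on $[\epsilon,\epsilon+K]$, and value zero beyond. The field $\xi_i=R_i\chi(\tau_i)$ satisfies the assumptions of Lemma 1 with $B\le C$. Because $R_i$ does not involve $U_i$,
$$\operatorname{tr}\nabla\xi=\sum_i\chi'(\tau_i)\le2N-(\epsilon/K)\,\#\mathcal G .$$
Applying (5.2) with $\zeta=\epsilon\kappa/(8KM^2)$ gives $N\ge cn$ outside a further event of probability $e^{-cn}$. Finally, $|\tau_i|\le\epsilon$ implies $|t_i|=|\tau_i/(1+\gamma_i\tau_i)|\le2\epsilon\le\eta/2$. □

Call $\mathbf s$ a *perturbation* of $\mathbf S$ if $|s_i-S_i|\le h^3$ whenever $s_i$ or $S_i$ lies in $\Lambda$.

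**Lemma 4.** *Suppose that $m\le2n^{1/5}$ and $h\le h_0$. There is a constant $C_0$ such that the following holds for each $r\ge C_0h$. Outside an event of probability at most $Ce^{-cnhr^4}$, every perturbation $\mathbf s$ of $\mathbf S$ satisfies $|\mathcal M(\mathbf s)-\lambda_0|\le r$.*

*Proof.* We may assume $r\le2$ and $C_0\ge4$. Fix a bin $I'$ whose midpoint is at distance $d\ge r$ from $\lambda_0$. Among the bins lying wholly on the same side of $\lambda_0$, let $I$ be the nearest one. Shrink $I$ by $h^3$ at both ends to obtain $I_-$, and enlarge $I'$ by $h^3$ at both ends to obtain $I_+$. These intervals are disjoint, and $\varrho=|I_+|/|I_-|\le1+Ch^2\le2$.

Let $\mathbf s$ be a perturbation. If $s_i\in I'$, then $S_i\in I_+$, and for $C_0$ large (2.2) gives
$$J_i(s_i)^2\le L_i(S_i)^2+Ch^3-cd^2\le(1-c'd^2)L_i(S_i)^2$$
with a constant $c'>0$. If $S_i\in I_-$, then $s_i\in I$ and $J_i(s_i)^2\ge(1-Ch^2)L_i(S_i)^2$. Consequently, if $I'$ is the tallest bin for $\mathbf s$, then
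$$(1-Ch^2)A(I_-)\le H(I;\mathbf s)\le H(I';\mathbf s)\le(1-c'd^2)A(I_+).$$
For $C_0$ large, this implies
$$A(I_+)-\varrho A(I_-)\ge cd^2A(I_+). \tag{5.3}$$

On the event of Lemma 3, at least $cn$ of the $s_i$ lie in $\Lambda$. There are at most $2/h$ bins, so
$$A(I_+)\ge H(I';\mathbf s)\ge cnh. \tag{5.4}$$
By (5.3) and (5.4), the exponent in Lemma 2 for the pair $(I_-,I_+)$ is at least $(c\theta d^2-C\theta^2)A(I_+)$. Taking $\theta$ to be a small constant times $d^2$ makes it at least $cnhd^4$. That exponent does not depend on $\mathbf s$. By Markov's inequality, it is this large with probability at most $e^{-cnhd^4}$.

Summing over the bins and adding the exceptional event of Lemma 3 bounds the total probability by
$$2e^{-cn}+2\sum_{k\ge0}e^{-cnh(r+kh)^4}\le2e^{-cn}+2e^{-cnhr^4}\sum_{k\ge0}e^{-cnh^5k^4}.$$
The series is bounded because $h\ge\eta n^{-1/5}$. The first term is absorbed because $hr^4\le C$. □

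### 5-1 Proof of Theorem 2

Here $\eta n^{-1/5}\le h\le2n^{-1/5}$. If $h\le h_0$ and $x\ge2C_0$, apply Lemma 4 with $\mathbf a=0$, $\mathbf s=\mathbf S$, and $r=xn^{-1/5}$. In the remaining cases, either $x$ is bounded by a constant or the probability is zero, since $|\hat\lambda-\lambda_0|\le2$. Enlarging $C$ covers them. □

### 5-2 Proof of Theorem 3

We use the coordinates
$$\mathbf u=(I-\lambda_0W)\mathbf Y,\qquad \mathbf v=\{I-(\lambda_0+\delta)W\}\mathbf Y=(I-\delta G)\mathbf u .$$
Under $P_0$, the vector $\mathbf u$ is standard normal. For small $\delta$, we have $\|\mathbf u\|^2=\mathbf v^T(I+\Omega)\mathbf v$, where $\Omega$ is symmetric with absolute row sums at most $C\delta$. It suffices to find a nearby law under which $\mathbf v$ satisfies C1.

**Construction for (i).** Let $\Gamma=\sum_{k\ge1}\mathrm{Cat}_{k-1}|\Omega|^k$, where $\mathrm{Cat}_k\le4^k$ are the Catalan numbers. For small $\delta$, this matrix is symmetric and nonnegative, has row sums at most $C\delta$, and solves
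$$\Gamma=|\Omega|+\Gamma^2 .$$
Define
$$q_i=\big((\Gamma|\mathbf v|)_i-|v_i|\big)_+,\qquad \Phi(\mathbf v)=\tfrac12\mathbf v^T(I+\Omega)\mathbf v-\tfrac12\sum_iq_i^2 .$$
Since $|v_j|+q_j\ge(\Gamma|\mathbf v|)_j$ and $\mathbf q\le\Gamma|\mathbf v|$, in each open orthant we have
$$\operatorname{sgn}(v_j)\,\partial_j\Phi=|v_j|+q_j+\operatorname{sgn}(v_j)(\Omega\mathbf v)_j-(\Gamma\mathbf q)_j\ge\big((\Gamma-|\Omega|-\Gamma^2)|\mathbf v|\big)_j=0 .$$
Let $\mathcal B=\{\max_i|v_i|\le\log n\}$. The density proportional to $e^{-\Phi}\mathbf 1_{\mathcal B}$ therefore satisfies C1. Call the resulting law $P_1$.

**Distance for (i).** Let $\bar{\mathbf u}$ be $\mathbf u$ with its coordinates clipped at $\pm2\log n$, and set
$$\bar q_i=\Big(\big(\Gamma|(I-\delta G)\bar{\mathbf u}|\big)_i-\big|u_i-\delta(G\bar{\mathbf u})_i\big|\Big)_+,\qquad V=\tfrac12\sum_i\bar q_i^2 .$$
On $\mathcal B$ the clipping is inactive, so $\bar q_i=q_i$. Hence $P_1=\tilde P(\cdot\mid\mathcal B)$, where $d\tilde P/dP_0\propto e^V$.

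The matrix $\Pi=\Gamma(I+\delta|G|)+\delta|G|$ has row and column sums at most $C\delta\le1/2$. With $b_i=\sum_{k\ne i}\Pi_{ik}|\bar u_k|$, we have
$$\bar q_i\le\big((\Pi|\bar{\mathbf u}|)_i-|u_i|\big)_+\le b_i\mathbf 1\{|u_i|\le2b_i\}. \tag{5.5}$$
Suppose that $\mathbf u'$ differs from $\mathbf u$ only in coordinate $k$, and use primes for quantities evaluated at $\mathbf u'$. For $i\ne k$ we have $|\bar q_i-\bar q_i'|\le\Pi_{ik}|\bar u_k-\bar u_k'|$. Thus
$$2|V-V'|\le\bar q_k^2+\bar q_k'^2+\sum_{i\ne k}\Pi_{ik}(\bar q_i+\bar q_i')\,|\bar u_k-\bar u_k'| . \tag{5.6}$$
In particular, $|V-V'|\le C\delta^2\log^2n\le1$ for large $n$. Under $\tilde P$, every one-site conditional density of $\mathbf u$ is then at most $e$ times the standard normal density. Hence, for each fixed $r$, the coordinates have bounded $r$th moments and $\tilde{\mathbb E}b_i^r\le C_r\delta^r$.

Now obtain $\mathbf u'$ by resampling coordinate $k$ from its conditional law under $\tilde P$. Since $b_i$ does not involve $u_i$, integrating over $u_i$ in (5.5) gives
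$$\tilde{\mathbb E}\bar q_k^4\le C\tilde{\mathbb E}b_k^5\le C\delta^5,$$
and, for $i\ne k$,
$$\tilde{\mathbb E}\big[\bar q_i^2(\bar u_k-\bar u_k')^2\big]\le C\tilde{\mathbb E}\big[\bar q_i^2(1+u_k^2)\big]\le C\tilde{\mathbb E}\big[b_i^3(1+u_k^2)\big]\le C\delta^3 .$$
The primed terms obey the same bounds by exchangeability. Minkowski's inequality in (5.6) yields $\tilde{\mathbb E}(V-V')^2\le C\delta^5$.

Let $\tilde{\mathbb E}_k$ denote expectation given all coordinates except $u_k$. The Kullback–Leibler divergence of that conditional law from $\mathcal N(0,1)$ equals
$$\log\tilde{\mathbb E}_k\exp(\tilde{\mathbb E}_kV-V)\le\tilde{\mathbb E}_k(V-\tilde{\mathbb E}_kV)^2,$$
where we used $e^x\le1+x+x^2$ for $|x|\le1$. The divergence from a product measure is at most the sum of the expected one-site conditional divergences. This is the subadditivity of entropy (Boucheron et al., 2013, Chapter 4). Therefore $\mathrm{KL}(\tilde P\,\|\,P_0)\le Cn\delta^5$. By Pinsker's inequality,
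$$d_{TV}(P_1,P_0)\le2d_{TV}(\tilde P,P_0)+P_0(\mathcal B^c)\le C(n\delta^5)^{1/2}+o(1),$$
which proves (i).

**Proof of (ii).** Let $f_0$ be the bivariate normal density of one pair of coordinates of $\mathbf v$ under $P_0$. Then
$$\partial_1\partial_2f_0(\mathbf w)=f_0(\mathbf w)\{w_1w_2+O(\delta(1+\|\mathbf w\|^2))\}.$$
In the positive quadrant, $f_0(\mathbf v)=\int_{\mathbf w\ge\mathbf v}\partial_1\partial_2f_0$. Define there
$$f_1(\mathbf v)=\int_{\mathbf w\ge\mathbf v}(\partial_1\partial_2f_0)_+,$$
and treat the other quadrants in the same way after reflection. Once normalized, $f_1$ is a mixture of uniform laws on rectangles with a corner at zero. Each such law has independent coordinates and satisfies C1.

For small $\delta$ and $\mathbf w\ge\mathbf v\ge0$, we have $f_0(\mathbf v)^{-1/2}\le Ce^{0.3\|\mathbf w\|^2}$ and $f_0(\mathbf w)\le Ce^{-0.45\|\mathbf w\|^2}$. Hence $0\le(f_1-f_0)/\sqrt{f_0}\le\int_{\mathbf w\ge\mathbf v}k$, where
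$$k(\mathbf w)=C\delta\,e^{-\|\mathbf w\|^2/10}\,\mathbf 1\{w_1w_2\le C\delta(1+\|\mathbf w\|^2)\}.$$
Apply Hardy's inequality $\int_0^\infty(\int_x^\infty g)^2dx\le4\int_0^\infty x^2g(x)^2dx$ in each variable. Over the quadrant, this gives
$$\int\frac{(f_1-f_0)^2}{f_0}\le16\int w_1^2w_2^2\,k(\mathbf w)^2\,d\mathbf w\le C\delta^5\log(1/\delta).$$
The last step uses that the support of $k$ meets $\{\|\mathbf w\|\le j\}$ in area at most $Cj^2\delta\log(1/\delta)$ for $j\ge1$.

The same bound follows for $\int(\sqrt{f_1}-\sqrt{f_0})^2$, and normalizing $f_1$ multiplies it by at most four. The products over the $n/2$ pairs thus have squared Hellinger distance at most $Cn\delta^5\log(1/\delta)$, which proves (ii).

The final assertion follows because the two error probabilities of any test between $P_0$ and the alternative sum to at least $2/3$. □

### 5-3 Proof of Theorem 4

If $\tilde\lambda\ne\lambda_0$, take $\mathbf b=-(\tilde{\boldsymbol\beta}-\boldsymbol\beta_0)/(\tilde\lambda-\lambda_0)$. The residual vector at $(\tilde\lambda,\tilde{\boldsymbol\beta})$ is then $\mathbf U-(\tilde\lambda-\lambda_0)(\bar{\mathbf Y}-\mathbf X\mathbf b)$. Hence $\mathbf s(\tilde\lambda,\tilde{\boldsymbol\beta},\mathbf b)=\mathbf s(\lambda_0,\boldsymbol\beta_0,\mathbf b)$, and
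$$|\tilde\lambda-\lambda_0|\le\Delta(\tilde\lambda,\tilde{\boldsymbol\beta})+\Delta(\lambda_0,\boldsymbol\beta_0)\le2\Delta(\lambda_0,\boldsymbol\beta_0)+h. \tag{5.7}$$
By enlarging $C_\nu$, we may assume that $n$ is large and $p\log n/n$ is small. Then $h\le h_0$, and $h$ is of the order $(p\log n/n)^{1/5}$.

The vector $\mathbf s(\lambda_0,\boldsymbol\beta_0,\mathbf b)$ is the vector $\mathbf S$ of Lemma 4 with offset $\mathbf a(\mathbf b)=\mathbf X\mathbf b-G\mathbf X\boldsymbol\beta_0$. Let $Q=\lceil n^{\nu+2}\rceil$, and cut the real line at the points $k/Q$ for integers $|k|\le Q^2$. Call $\mathbf b$ and $\mathbf b'$ equivalent if $a_i(\mathbf b)$ and $a_i(\mathbf b')$ lie in the same cell for every $i$. The classes are determined by at most $n(2Q^2+1)$ hyperplanes in $\mathbb R^p$, so there are at most $n^{C(1+\nu)p}$ of them. Choose one deterministic representative of each.

Suppose that $n^{-\nu}\le|U_i|\le n^\nu$ for all $i$, and let $t_i,t_i'$ correspond to equivalent vectors. There are two cases.

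- If the common cell is unbounded, then $|t_i|$ and $|t_i'|$ are at most $n^\nu/(Q-Mn^\nu)\le2n^{-2}$.
- If it is bounded, then $|1/t_i-1/t_i'|\le n^{-2}$. Hence $|t_i-t_i'|\le8n^{-2}$ whenever either has absolute value at most $2$.

Since $8n^{-2}\le h^3$ for large $n$, every vector of slopes is a perturbation of the one belonging to its representative.

Apply Lemma 4 to all representatives with $r=C_1h$. As $nh^5\ge cp\log n$, the total exceptional probability is at most
$$Cn^{C(1+\nu)p}\exp(-cC_1^4\,p\log n)\le1/n$$
for $C_1$ large. Outside this event $\Delta(\lambda_0,\boldsymbol\beta_0)\le C_1h$, and (5.7) completes the proof. □

## Bibliography

Arias-Castro, E., Qiao, W., and Zheng, L. (2022). Estimation of the Global Mode of a Density: Minimaxity, Adaptation, and Computational Complexity. *Electronic Journal of Statistics*, 16 (1), 2774-2795.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

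Chernoff, H. (1964). Estimation of the Mode. *Annals of the Institute of Statistical Mathematics*, 16, 31-41.

Dharmadhikari, S. and Joag-Dev, K. (1988). *Unimodality, Convexity, and Applications*. Academic Press.

Dümbgen, L. and Walther, G. (2008). Multiscale Inference about a Density. *The Annals of Statistics*, 36 (4), 1758-1785.

Geniaux, G. (2026). Flexible Nonlinear Spatial Autoregressive Models under Spatial Confounding: A Gradient Boosting Approach with Closed-Form Estimation. arXiv:2611.16592.

Has'minskii, R. Z. (1979). Lower Bound for the Risks of Nonparametric Estimates of the Mode. In *Contributions to Statistics*, 91-97. Reidel.

Hurwicz, L. (1950). Least-Squares Bias in Time Series. In *Statistical Inference in Dynamic Economic Models*, 365-383. Wiley.

Kelejian, H. H. and Prucha, I. R. (2010). Specification and Estimation of Spatial Autoregressive Models with Autoregressive and Heteroskedastic Disturbances. *Journal of Econometrics*, 157 (1), 53-67.

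Kemp, G. C. R., Parente, P. M. D. C., and Santos Silva, J. M. C. (2020). Dynamic Vector Mode Regression. *Journal of Business & Economic Statistics*, 38 (3), 647-661.

Kuersteiner, G. M. and Prucha, I. R. (2020). Dynamic Spatial Panel Models: Networks, Common Shocks, and Sequential Exogeneity. *Econometrica*, 88 (5), 2109-2146.

Lee, L.-F. (2004). Asymptotic Distributions of Quasi-Maximum Likelihood Estimators for Spatial Autoregressive Models. *Econometrica*, 72 (6), 1899-1925.

Lin, X. and Lee, L.-F. (2010). GMM Estimation of Spatial Autoregressive Models with Unknown Heteroskedasticity. *Journal of Econometrics*, 157 (1), 34-52.

Maronna, R. A. and Yohai, V. J. (1993). Bias-Robust Estimates of Regression Based on Projections. *The Annals of Statistics*, 21 (2), 965-990.

Ord, K. (1975). Estimation Methods for Models of Spatial Interaction. *Journal of the American Statistical Association*, 70 (349), 120-126.

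Richthammer, T. (2007). Translation-Invariance of Two-Dimensional Gibbsian Point Processes. *Communications in Mathematical Physics*, 274 (1), 81-122.

Robinson, P. M. (2010). Efficient Estimation of the Semiparametric Spatial Autoregressive Model. *Journal of Econometrics*, 157 (1), 6-17.

Su, L. and Yang, Z. (2011). Instrumental Variable Quantile Estimation of Spatial Autoregressive Models. Working paper, Singapore Management University.

Wang, L., Huang, D., Lan, W., and Tsai, C.-L. (2026). Quantile Social Autoregressive Model. arXiv:2610.00933.

Wang, T. and Yao, W. Nonparametric Spatial Modeling towards the Mode. Supplementary Material.
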